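# A Square-Root Barrier for the Sequential Part of Filter-Kruskal with Random Edge Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

*Filter-Kruskal+* is a variant of Kruskal's algorithm that partitions the edges like quicksort, discards edges within a component, and accepts edges at components of degree one. Its authors observed that the sequential work in its base cases seems to grow like $n^{0.6}$. We show that for random edge weights, uniformly random pivots and a constant base case size, the expected value of this work is $\Theta(\sqrt n)$ on random graphs with $m\ge(\frac12+\varepsilon)n$ edges. In the worst case over graphs with at most $m$ edges, $m\ge4n$, it is $\Theta(\sqrt{n\log\frac mn})$. On *every* graph of minimum degree at least three, no pivot rule and no filter that makes no weight comparisons of its own can reduce the expected number of partitioning steps plus base case edges by more than a constant factor. On arbitrary graphs, the possible gain is $n^{o(1)}$.

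## 1 Introduction

Kruskal's algorithm [8] finds the minimum spanning tree (MST) of a graph with $n$ nodes and $m$ edges by examining the edges one at a time in sorted order. *Filter-Kruskal*, due to Osipov, Sanders and Singler [9], splits the edges at a pivot, solves the light part, and drops the heavy edges that have become useless before it continues. Partitioning and filtering parallelize well. However, the recursive calls run one after another, and every MST edge passes through a sequential base case.

The variant *Filter-Kruskal+* [9, Section 3.4] also accepts a heavy edge at once if no other heavy edge leaves one of its two components. The paper [9] closes with the experimental observation that only about $n^{0.6}$ union-find operations then remain in the base cases. It also suggests a stronger filter based on the two-core. This raises two questions. What is the true growth rate, and how far could better filters or better pivots reduce it?

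We answer both questions for random edge weights. Let $R$ be the number of partitioning steps and $S$ the total number of edges in base cases. Cut the weight range $(0,1)$ at the points $2^{-i}$ and $1-2^{-i}$, let $n_j$ be the expected number of MST edges in the $j$-th piece, and put
$$\Psi=\sum_j\sqrt{n_j}.$$
For connected graphs, $\Psi$ lies between $\sqrt{n-1}$ and $O(\sqrt{n\log(2+m/n)})$.

Section 3 proves a lower bound for all algorithms that access weights only through pivots and base cases. If the two-core has $\Omega(n)$ nodes of degree at least three, then $\mathbb E[R+S]=\Omega(\Psi)$. This holds for each such graph individually, even if the pivots are chosen with full knowledge of the weights. The cause is a birthday effect. A weight interval of length $\ell$ tends to contain about $n\ell^2$ pairs of edges that join the same two components, and a filter cannot decide between the edges of such a pair.

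Section 4 shows that *Filter-Kruskal+* with uniformly random pivots meets this bound. With base case size $\tau\le n/\log^5n$, it has $\mathbb ER=\Theta(\Psi/\sqrt\tau)$ and $\mathbb ES=\Theta(\Psi\sqrt\tau)$ on these graphs, and this tradeoff is optimal. For constant $\tau$ and arbitrary graphs, $\mathbb E[1+R+S]$ is optimal up to a factor $n^{o(1)}$. Section 5 evaluates $\Psi$ for random graphs and constructs worst case instances.

**More Related Work.** We know of no earlier proof of a sublinear bound on $S$ for *Filter-Kruskal+*, or of a lower bound covering arbitrary pivots and filters. Sanders and Schimek [10] note that plain *Filter-Kruskal* has a critical path of length $\Omega(n)$. They obtain polylogarithmic span by using a parallel Borůvka algorithm on large base cases. This is consistent with our results, which concern $R$ and $S$ and are not lower bounds for general parallel algorithms.

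The closest analysis is by Fedorov, Hashemi, Nadiradze and Alistarh [5]. They run Kruskal's algorithm on a randomly ordered edge list in batches without write conflicts. They prove depth $O(m^{2/3}\operatorname{polylog}m)$, and a lower bound of $\Omega(\sqrt{m/\log m})$ batches on a cycle. Their obstruction differs from ours, since one threshold certifies the MST of a cycle. Like them, we amortize over component merges (Lemma 4.1). Our potential function is borrowed from the ghost field method in percolation, as used in Hutchcroft's two-ghost inequality [6], which builds on [1]. Our certificates resemble query sets for MSTs under uncertainty [4], except that the uncertainty intervals must also be paid for.

## 2 Preliminaries

Let $G=(V,E)$ be a simple graph. If $G$ is disconnected, MST means minimum spanning forest. The weights $w_e$ are independent and uniform in $(0,1)$. For comparison based algorithms this is equivalent to the random permutation model of [9]. Logarithms are binary, and $n$ is assumed to be sufficiently large.

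An edge of a multigraph is *pendant* if it has an endpoint of degree one, and *inner* otherwise. We call $G$ *$\gamma$-branching* if its two-core has at least $\gamma n$ nodes whose degree in the two-core is at least three. Graphs of minimum degree at least three are $1$-branching. Figure 1 shows the algorithm. Each base case edge causes two or three union-find operations, so $S$ is, up to a constant factor, the quantity measured in [9].

```
Procedure filterKruskal+(F : Sequence of Edge)
  if |F| ≤ τ then Kruskal(F)                          // base case
  else
    pick a pivot p ∈ F uniformly at random
    F≤ := ⟨e ∈ F : w(e) ≤ w(p)⟩;  F> := F \ F≤
    filterKruskal+(F≤)                                // light call
    remove from F> all edges within a component of T
    view F> as a multigraph on the components of T and
      move its pendant edges to T, in a single round
    filterKruskal+(F>)                                // heavy call
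```
Figure 1: *Filter-Kruskal+* with base case size $\tau\ge1$. The forest $T$ is global and initially empty.

**Slices.** Let $G_t$ consist of all nodes and the edges of weight at most $t$. Let $\beta_e$ be the least $t$ such that the endpoints of $e$ are connected in $G_t-e$, or $\infty$ if there is none. Then $\beta_e$ is independent of $w_e$, and $e$ is an MST edge if and only if $w_e<\beta_e$.

For $I=(a,b]$, the *slice* $G[I]$ is the multigraph whose nodes are the components of $G_a$ and whose edges are those with weight in $I$ that join different components. An edge with $w_e\in I$ belongs to $G[I]$ if and only if $\beta_e>a$. It lies on a cycle of $G[I]$ if and only if $\beta_e\in I$. Two parallel edges count as a cycle. Put
$$B(I)=|\{e:w_e,\beta_e\in I\}|,\qquad \nu(I)=|\{e:a<\beta_e<w_e\le b\}|.$$
Thus $B$ counts the edges on cycles of the slice, and $\nu$ counts its non-MST edges.

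**Windows.** Let $t_j=2^{j-1}$ for integers $j\le0$, and $t_j=1-2^{-j-1}$ for $j\ge0$. The *windows* are $W_j=(t_{j-1},t_j]$. Adjacent windows differ in length by a factor of at most two. Moreover, $1-t_j\ge|W_j|$ and $1-t_j\ge(1-t_{j-1})/2$.

A window is *central* if $|j|\le2\log n$. The other windows satisfy $\sum\sqrt{m|W_j|}=O(1)$, and together they contain $O(1)$ edge weights in expectation.

Let $J_j=W_{j-1}\cup W_j\cup W_{j+1}$. Each of these three windows makes up at least $1/7$ of $J_j$. Let $\mathcal F_j$ record which edges have their weight below, in, and above $J_j$. It determines $G[J_j]$, and given $\mathcal F_j$ the weights in $J_j$ are independent and uniform on $J_j$.

The function $\rho(t)=\sum_e\mathbb P[\beta_e>t]$ is nonincreasing. The expected number of MST edges with weight in $W_j$ is $n_j=\int_{W_j}\rho$, and $\Psi=\sum_j\sqrt{n_j}$. Since $\int_0^1\rho\le n$, we have
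$$\rho(t)\le\min(m,n/t),\tag{1}$$
which is a form of the sampling lemma of [7]. By (1), the windows with $j\ge0$ or $|W_j|\le n/m$ contribute $O(\sqrt n)$ to $\Psi$. Applying the Cauchy–Schwarz inequality to the remaining windows gives
$$\Psi=O\big(\sqrt{n\log(2+m/n)}\big).\tag{2}$$
Also $\Psi^2\ge\sum_jn_j$, which is at least $\gamma n/2$ for $\gamma$-branching graphs.

## 3 The Lower Bound

A *partitioning algorithm* knows $G$, may use randomness and unlimited computation, and always outputs the MST. It learns about the weights in only two ways:

- In a *partitioning step*, it chooses a pivot, which is an edge or a number, and tests any edges for being at most the pivot.
- In a *base case*, it reads the weights of some edges.

As before, $R$ counts partitioning steps and $S$ counts edges read. This model allows any pivot rule within these two operations and any filter that examines only graph structure, such as the removal of all bridges.

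A *certificate* for $w$ consists of a finite set $X$ of thresholds and a set $A\subseteq E$ with the following property. Every assignment $w'$ of distinct weights that agrees with $w$ on $A$, and satisfies $w'_e\le x\Leftrightarrow w_e\le x$ for all $e\in E$ and $x\in X$, has the same MST as $w$. For $\tau\ge1$, its *cost* is $\tau|X|+|A|$. Let $\mathrm{OPT}_\tau$ be the expected cost of a cheapest certificate.

Every run of a partitioning algorithm yields a certificate. Take the pivot values for $X$, and the pivot edges and edges read for $A$. Hence
$$\tau\,\mathbb ER+\mathbb ES\ge\mathrm{OPT}_\tau/2.\tag{3}$$

**3.1 Arbitrary Graphs.** Fix a cheapest certificate for each $w$. Let
$$c(I)=\tau|X\cap I|+|\{e\in A:w_e\in I\}|$$
be the cost that it spends in $I$. This is additive over disjoint intervals.

LEMMA 3.1. *For every interval $I=(a,b]$, we have $c(I)\ge\min(\tau,\nu(I))$.*

*Proof.* Suppose that $I$ contains no threshold, and let $a<\beta_e<w_e\le b$. Lowering $w_e$ to just above $a$ puts $e$ into the MST and changes no comparison with a threshold. So $e\in A$. ∎

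Let $h(x)=\min(x,\sqrt{\tau x})$. This function is increasing and concave, and $\lambda h(x)\le h(\lambda x)\le\sqrt\lambda\,h(x)$ for $0\le\lambda\le1$. The next lemma says that many edges on cycles in one window, however long these cycles are, force many parallel pairs in the next window.

LEMMA 3.2. *Let $\delta=42^{-2}$ and $M=B(J_j)$. Whenever $\mathbb E[B(W_j)\mid\mathcal F_j]\ge\delta M$, we have $\mathbb E[c(W_{j+1})\mid\mathcal F_j]=\Omega(h(M))$, with an absolute constant.*

*Proof.* We condition on $\mathcal F_j$ throughout and assume $M>0$. Let $H$ consist of the $M$ edges on cycles of $G[J_j]$. For $e\in H$, the value $\beta_e$ can be computed within $H$. Rescale $J_j$ to $(0,1]$, so that its windows become $(0,r]$, $(r,s]$ and $(s,1]$, with $r\ge1/7$ and $s\le6/7$.

We first find many nodes of small degree on cycles. The hypothesis implies $\sum_{e\in H}\mathbb P[r<\beta_e\le s]\ge\delta M$. By independence, the expected number of edges with $w_e\le r<\beta_e\le s$ is at least $\delta M/7$. These edges form a forest in $H$ because $w_e<\beta_e$, and each lies on a cycle of $H_s$. So the expected number of nodes on cycles of $H_s$ is at least $\delta M/7$.

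Call a node *small* if its degree in $H$ is at most $\Delta=28/\delta$. At most $\delta M/14$ nodes are not small. In expectation, at least $\delta M/14$ small nodes therefore lie on cycles of $H_s$.

Next fix $a\in[6/7,13/14]$. Let $Q_v$ be the event that $v$ has two edges in $H$ whose other endpoints lie in the same component of $H_a-v$. It holds if $v$ is on a cycle of $H_s$, and it is independent of the weights of the edges at $v$. If $v$ is small, all these weights exceed $a$ with probability at least $14^{-\Delta}$. When both events occur, two edges at $v$ are *parallel at time $a$*, meaning that they join the same two components of $H_a$.

Each such node supplies two edges, and each edge is supplied by at most two nodes. A class of $k\ge2$ parallel edges contains at least $k/3$ disjoint pairs. Hence the maximum number $P_a$ of disjoint pairs that are parallel at time $a$ satisfies $\mathbb EP_a\ge\eta M$, where $\eta=\delta\,14^{-\Delta-1}/3$. Since $P_a\le M$,
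$$\mathbb P[P_a\ge\eta M/2]\ge\eta/2.$$

Now let $I=(a,a+\ell]\subseteq(6/7,13/14]$. Given $H_a$, each of the $P_a$ pairs has both weights in $I$ with probability at least $\ell^2$, independently of the other pairs. The heavier edge of such a pair counts in $\nu(I)$.

A binomial variable $Z$ with mean $\mu$ satisfies $\mathbb E\min(\tau,Z)\ge\min(\tau,\mu)/16$. For $\mu\le1$ this follows from $\mathbb P[Z\ge1]\ge\mu/2$. For $\mu\ge1$ it follows from the Paley–Zygmund bound $\mathbb P[Z\ge\mu/2]\ge\mu^2/(4\mathbb EZ^2)\ge1/8$. Lemma 3.1 now gives $\mathbb Ec(I)=\Omega(\min(\tau,M\ell^2))$.

Finally, cut $(6/7,13/14]$ into $k=\lceil\sqrt{M/\tau}\,\rceil$ equal intervals. Their total expected cost is $\Omega(\min(k\tau,M/k))=\Omega(h(M))$. ∎

This determines the certificate cost of every graph up to a constant factor and a logarithmic additive term.

THEOREM 3.1. *Let $\Phi_\tau=\sum_j\mathbb E\,h(B(W_j))$. For every graph with random edge weights and every $\tau\ge1$,*
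$$\mathrm{OPT}_\tau=\Omega(\Phi_\tau)\qquad\text{and}\qquad\mathrm{OPT}_\tau=O(\Phi_\tau+\tau\log n).$$

*Proof.* Note that $\Phi_\tau\le m$ is finite. Condition on $\mathcal F_j$ and let $M=B(J_j)$. For each of these $M$ edges, $w_e$ falls in the same window as $\beta_e$ with probability at least $1/7$. For $|i-j|\le1$ we have $B(W_i)\le M$, and so $M\,h(B(W_i))\ge B(W_i)\,h(M)$. Therefore
$$\sum_{|i-j|\le1}\mathbb E[h(B(W_i))\mid\mathcal F_j]\ge h(M)/7.$$
Taking expectations and summing over $j$ gives
$$\sum_j\mathbb E\,h(B(J_j))\le21\,\Phi_\tau.\tag{4}$$

If the hypothesis of Lemma 3.2 fails, Jensen's inequality gives $\mathbb E[h(B(W_j))\mid\mathcal F_j]\le h(\delta M)\le h(M)/42$. If it holds, then $h(B(W_j))\le h(M)=O(\mathbb E[c(W_{j+1})\mid\mathcal F_j])$. Summing both cases over $j$ and using (4), we obtain
$$\Phi_\tau\le\Phi_\tau/2+O(\mathrm{OPT}_\tau).$$
This proves the lower bound.

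For the upper bound, place thresholds at both ends of each window that contains an edge weight. Their expected cost is $O(\tau\log n)$. Cut each window with $B=B(W_j)>0$ into $k=\lceil\sqrt{B/\tau}\,\rceil$ equal cells, at cost $\tau(k-1)\le h(B)$. Every other window is a single cell.

Let $A$ consist of the edges with $w_e$ and $\beta_e$ in the same cell. Given which weights lie below, in, and above $W_j$, this window contributes $B/k\le h(B)$ edges to $A$ in expectation. The thresholds determine the slices of all cells, and $A$ contains all edges on their cycles. So we have a certificate. ∎

**3.2 Branching Graphs.** We now relate $\Phi_1=\sum_j\mathbb E\sqrt{B(W_j)}$ to $\Psi$.

LEMMA 3.3. *For every graph, $\Psi=O(\Phi_1+\sqrt n)$.*

*Proof.* Let $Y_j$ be the number of MST edges with weight in $W_j$. Fix $j\le-1$ and condition on $\mathcal F_j$. Let $Y'$ and $Y''$ count the bridges of $G[J_j]$ with weight in $W_j$ and in $W_{j+1}$, respectively. Then $Y_j\le Y'+B(J_j)$ and $Y''\le Y_{j+1}$.

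Since $|W_{j+1}|=2|W_j|$, the variable $Y'$ is distributed like the number of heads in $Y''$ fair coin tosses. Jensen's inequality gives
$$\mathbb E\sqrt{Y_j}\le2^{-1/2}\,\mathbb E\sqrt{Y_{j+1}}+\mathbb E\sqrt{B(J_j)}.$$
Sum this over $j\le-1$, and use (4) with $\tau=1$ together with $\sum_{j\ge0}\sqrt{n_j}=O(\sqrt n)$. All sums are finite, so
$$\sum_j\mathbb E\sqrt{Y_j}=O(\Phi_1+\sqrt n).$$

It remains to exchange the root and the expectation. The number of MST edges of weight at most $t$ is a function of the independent indicators $[w_e\le t]$. Flipping the indicator of $e$ changes this number by one if $\beta_e>t$, and not at all otherwise. The Efron–Stein inequality [2] bounds its variance by the sum of the expected variances in the single coordinates. This sum is $t(1-t)\rho(t)\le n$.

Hence $\mathbb E|Y_j-n_j|\le2\sqrt n$, and so $\sqrt{n_j}\le\mathbb E\sqrt{Y_j}+\sqrt2\,n^{1/4}$. The errors add up to $O(n^{1/4}\log n)$ over the central windows. The other windows contribute $O(1)$ to $\Psi$. ∎

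LEMMA 3.4. *For every $\gamma$-branching graph, $\Phi_1=\Omega(\gamma^2\sqrt n)$.*

*Proof.* Let $K$ be the two-core, let $k$ be its number of nodes, and put $t=1-\gamma/6$. Let $d_t(v)$ be the degree of $v$ in $K_t$, and let $U$ be the set of nodes on cycles of $K_t$. All edges of $K_t$ at nodes outside $U$ are bridges, and there are at most $k$ bridges. So
$$\sum_{v\in K}\min(3,d_t(v))\le2k+3|U|.$$
The left side has expectation at least $t(2k+\gamma n)\ge2k+\gamma n/2$. Hence $\mathbb E|U|\ge\gamma n/6$.

For $v\in U$, consider the lightest edge at $v$ that lies on a cycle of $G_t$. It is not the heaviest edge of any cycle, so it satisfies $w_e<\beta_e\le t$. The expected number of edges with $w_e<\beta_e\le t$ is therefore at least $\gamma n/12$.

Given $\beta_e\le t$, the event $w_e<\beta_e$ has probability $\beta_e$. If $\beta_e\in W_j$, then $|W_{j-1}|\ge\gamma\beta_e/12$. Indeed, $|W_{j-1}|=t_j/4$ for $j\le0$, and $|W_{j-1}|\ge(1-t_{j-1})/2\ge\gamma/12$ for $j\ge1$.

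Let $Z_j$ count the edges with $w_e\in W_{j-1}$ and $\beta_e\in W_j$. It follows that $\sum_j\mathbb EZ_j\ge\gamma^2n/144$. These are MST edges, so $Z_j\le\min(n,B(J_j))$, and thus $\sqrt{B(J_j)}\ge Z_j/\sqrt n$. Now apply (4) with $\tau=1$. ∎

THEOREM 3.2. *Fix $\gamma>0$. Given a $\gamma$-branching graph, random edge weights and $1\le\tau\le n/\log^3n$, we have $\mathrm{OPT}_\tau=\Omega(\sqrt\tau\,\Psi)$. Hence every partitioning algorithm satisfies*
$$\tau\,\mathbb ER+\mathbb ES=\Omega(\sqrt\tau\,\Psi)=\Omega(\sqrt{\tau n}).$$

*Proof.* Lemmas 3.3 and 3.4 give $\Phi_1=\Omega(\Psi)$. We have $h(x)\ge\sqrt{\tau x}-\tau$, and the expected number of windows with $B(W_j)>0$ is $O(\log n)$. So $\Phi_\tau\ge\sqrt\tau\,\Phi_1-O(\tau\log n)$, and the last term is $o(\sqrt{\tau n})$. Theorem 3.1 and (3) complete the proof. ∎

## 4 Analysis of Filter-Kruskal+

Each call has an interval. The root has $(0,1]$, and a pivot of weight $x$ splits $(a,b]$ into $(a,x]$ and $(x,b]$. The *graph of a call* consists of its edges, with the current components of $T$ as nodes. We ignore isolated nodes.

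A pendant edge of a multigraph is pendant or absent in each slice of that multigraph. Deleting or contracting it does not change how the other edges meet. This has two consequences.

(a) If $I'\subseteq I$, then every inner edge of $G[I']$ is an inner edge of $G[I]$.

(b) By induction, the graph of a call with interval $I$ arises from $G[I]$ by successive deletions of pendant edges. In particular, a heavy call receives only inner edges of $G[I]$.

**4.1 Edges That Survive Filtering.** The intervals of the calls depend on the weights. We therefore bound the edges that are inner in *any* short slice.

LEMMA 4.1. *Let $\ell\le|W_j|/4$. Let $D_j$ count the edges that are inner in $G[(x,x+\ell]]$ for some $x\in W_j$. Then $\mathbb ED_j\le144\,n_{j-2}\,\ell/|W_j|$.*

*Proof.* Put $s=t_{j-2}$ and $I_a=(a,a+2\ell]$. By (a), an edge that is inner in $G[(x,x+\ell]]$ is inner in $G[I_a]$ for all $a\in[x-\ell,x]\subseteq[s,t_j]$. Writing $B'(a)$ for the number of inner bridges of $G[I_a]$, we get
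$$\ell D_j\le\int_s^{t_j}\big(B(I_a)+B'(a)\big)\,da.$$
For the first term, independence of $w_e$ and $\beta_e$ gives
$$\int_s^{t_j}\mathbb EB(I_a)\,da=2\ell\sum_e\int_s^{t_j}\mathbb P[\beta_e\in I_a]\,da\le4\ell^2\rho(s).$$

For the second term, let $L$ be the set of edges joining different components of $G_s$. Then $\mathbb E|L|=(1-s)\rho(s)$. For a node set $C$, let $\operatorname{vol}(C)$ be the sum of the degrees of its nodes in $(V,L)$. Define
$$q=\frac{2\ell}{1-t_j}\le\min\Big(\frac12,\frac{8\ell}{1-s}\Big),\qquad g(C)=1-(1-q)^{\operatorname{vol}(C)}.$$

Condition on $G_a$ and its weights, where $s\le a\le t_j$. Every other edge falls in $I_a$ independently with probability $2\ell/(1-a)\le q$. Let $e$ join two different components $C$ and $C'$ of $G_a$. For $e$ to be an inner bridge, three edges must fall in $I_a$: the edge $e$, an edge from $C$ to a third component, and an edge from $C'$ to a third component. The three sets of candidates are disjoint subsets of $L$. So the probability is at most $\frac{2\ell}{1-a}\,g(C)g(C')$.

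Let $\Lambda(a)$ be the sum of $g(C)g(C')$ over all edges joining different components of $G_a$. We have shown that
$$\int_s^{t_j}\mathbb EB'(a)\,da\le2\ell\int_s^1\frac{\mathbb E\Lambda(a)}{1-a}\,da.$$
An edge that is absent from $G_a$ arrives at rate $1/(1-a)$. The integral on the right is thus the expected sum of $g(C)g(C')$ over all merges of two components after time $s$.

Since $g(C\cup C')=g(C)+g(C')-g(C)g(C')$, each merge lowers the potential $\sum_Cg(C)$ by exactly $g(C)g(C')$. The potential is nonnegative, and at time $s$ it is at most $2q|L|$. So the integral is at most $2q\,\mathbb E|L|\le16\ell\rho(s)$.

Altogether, $\mathbb ED_j\le36\,\ell\rho(s)$. The claim follows from $|W_j|\rho(s)\le4|W_{j-2}|\rho(s)\le4n_{j-2}$. ∎

**4.2 Counting Calls.** An edge is *fresh* if it has not yet been a pivot. The *size* of a call is its number of fresh edges. A call has at most one other edge, whose weight is the right end of the interval. Drawing that edge again merely repeats the call, and this has probability at most $1/2$. We therefore assume that pivots are drawn among the fresh edges. This leaves $S$ unchanged and lowers $\mathbb ER$ by a factor of at most two.

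Condition on the pivots, their weights and the comparison outcomes along the path from the root to a call. These determine the graph of the call, and its fresh edges have independent uniform weights in its interval. So its pivot weight is uniform in the interval. If its size is $k$, the light child has a uniformly distributed size $i\in\{0,\dots,k-1\}$, and the heavy child has size at most $k-1-i$. We need two further facts.

(c) *The expected number of heavy calls whose interval has its left end in $W_j$ and length above $\ell$ is at most $|W_j|/\ell$.*

To see this, continue the uniform splitting forever below the base cases. The intervals along each path are then distributed like the gaps created by inserting independent uniform points $U_1,U_2,\dots$ into $(0,1]$. The point $U_i$ creates one right part. This part starts in $W_j$ and is longer than $\ell$ with probability at most $|W_j|(1-\ell)^{i-1}$. Now sum over $i$.

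(d) *For an integer $\sigma\ge1$, the subtree of a call of size $k$ contains in expectation at most $2k/\sigma$ calls of size at least $\sigma$.*

Indeed, let $f(k)=0$ for $k<\sigma$ and $f(k)=2\frac{k+1}{\sigma+1}-1$ otherwise. This function is nondecreasing and satisfies $f(k)=1+\frac2k\sum_{i<k}f(i)$ for $k\ge\sigma$. By induction it is an upper bound, and $f(k)\le2k/\sigma$.

A *chain* starts at the root or at a heavy call, and follows light calls down to a base case. Let $N(\sigma)$ be the expected number of chains whose first call has size at least $\sigma$.

LEMMA 4.2. *For every graph and integer $\sigma\ge1$, $N(\sigma)=O(\Psi/\sqrt\sigma+\log n)$.*

*Proof.* Let $k_j=4+\sqrt{n_{j-2}/\sigma}$ and $\ell_j=|W_j|/k_j$. A heavy call is *narrow* if its interval starts in a central window $W_j$ and has length at most $\ell_j$. Otherwise it is *wide*.

Different heavy calls start at different edge weights, so in expectation only $O(1)$ of them start outside the central windows. By (c), the expected number of wide calls is at most $\sum_jk_j+O(1)$. Here and below, sums run over central windows.

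The narrow calls without a narrow ancestor have disjoint edge sets. By (b) and (a), their total size is at most $\sum_jD_j$, where $D_j$ is taken with $\ell=\ell_j$. Their subtrees contain all narrow calls. By (d) and Lemma 4.1,
$$N(\sigma)\le O(1)+\sum_j\Big(k_j+\frac{288\,n_{j-2}}{k_j\sigma}\Big)=O\Big(\frac{\Psi}{\sqrt\sigma}+\log n\Big).\qquad∎$$

THEOREM 4.1. *Given an arbitrary graph and random edge weights, the algorithm of Figure 1 with integer $\tau\ge1$ has*
$$\mathbb ER=O(\Psi/\sqrt\tau+\log^2n),\qquad\mathbb ES=O(\Psi\sqrt\tau+\tau\log^2n).$$
*If the graph is $\gamma$-branching for a fixed $\gamma>0$ and $\tau\le n/\log^5n$, then*
$$\mathbb ER=\Theta(\Psi/\sqrt\tau),\qquad\mathbb ES=\Theta(\Psi\sqrt\tau),$$
*and no partitioning algorithm improves $\tau\,\mathbb ER+\mathbb ES$ by more than a constant factor.*

*Proof.* If a call with size in $[\sigma,2\sigma)$ partitions, its light child has size below $\sigma$ with probability at least $1/2$. So a chain contains in expectation at most two calls with size in this range, and none if it starts below $\sigma$. Every call that partitions has size at least $\tau$. Allowing for repeated pivots, we get
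$$\mathbb ER\le4\sum_{i\ge0,\ 2^i\tau\le m}N(2^i\tau).\tag{5}$$
Lemma 4.2 and $S\le\tau(R+1)$ give the two upper bounds.

Under the additional assumptions, $\log^2n=o(\Psi/\sqrt\tau)$. The optimality claim then follows from Theorem 3.2. Applying that theorem with $K\tau$ in place of $\tau$ gives
$$K\tau\,\mathbb ER+\mathbb ES=\Omega(\sqrt{K\tau}\,\Psi).$$
Since $\mathbb ES=O(\sqrt\tau\,\Psi)$, a large constant $K$ yields $\mathbb ER=\Omega(\Psi/\sqrt\tau)$.

It remains to bound $\mathbb ES$ from below. Consider a chain starting with size at least $\tau$. Either its first call is a base case with $\tau$ edges, or the number of edges in its base case is uniform on $\{1,\dots,\tau\}$. Hence $\mathbb ES\ge\tau N(\tau)/2$. Use this for the first $i_0$ terms of (5), and Lemma 4.2 for the rest:
$$\mathbb ER\le8i_0\,\mathbb ES/\tau+O(2^{-i_0/2}\,\Psi/\sqrt\tau+\log^2n).$$
A large constant $i_0$ gives $\mathbb ES=\Omega(\Psi\sqrt\tau)$. ∎

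**4.3 Graphs with Little Branching.** Optimality up to a constant factor cannot hold for all graphs. A tree has $\mathrm{OPT}_1=0$, whereas for constant $\tau$ the first chain already has expected length $\Theta(\log n)$. We show that the loss is never polynomial.

We use the usual depth bound for quicksort. With constant probability, both children of a call have at most $3/4$ of its size. Following each edge and taking a union bound, the recursion depth is at most some $d=O(\log n)$, except with probability $n^{-2}$. This also holds conditionally for the subtree of any call.

LEMMA 4.3. *If the graph of a call is a forest, then the expected number of partitioning steps in its subtree is $2^{O(\sqrt{\log n\log\log n})}$.*

*Proof.* Rescale the interval of the call to $(0,1]$ and root all trees. Slices of a rooted forest are rooted forests of no greater height. Removing the pendant edges of a nonempty forest lowers its height. So every heavy step lowers the height until no edges remain.

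Let $k=\lceil2^{\sqrt{\log n\log\log n}}\rceil$. Define narrow and wide calls as in Lemma 4.2, but with $\ell_j=|W_j|/k$. The expected number of wide calls is $O(k\log n)$.

The interval of a narrow call lies in one of the $O(k\log n)$ intervals $(a,a+2\ell_j]$ with $W_j$ central, $a=t_{j-1}+i\ell_j$ and $0\le i<k$. Suppose the slice of such an interval has height at least $r$. Then for some node, the first $r$ edges heavier than $a$ on its path to the root all fall in the interval. Since $1-a\ge|W_j|$, this has probability at most $n(2/k)^r$. (An edge that is not fresh has weight $1$ and lies outside the interval.) For a suitable $r=O(\log n/\log k)$, all these slices thus have height below $r$, except with probability $1/n$.

Assume that this height bound and the depth bound both hold. On the path to a nonempty call, at most $r$ heavy steps follow the first narrow call. So every nonempty call is reached from a wide call, or from the top call, in at most $d$ steps of which at most $r+1$ are heavy. There are at most $(d+1)^{r+2}$ such step sequences.

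The subtree never has more than $n$ partitioning steps, so the exceptional events contribute $O(1)$. The expected total is $O(k\log n)\,(d+1)^{r+2}$, which gives the claimed bound. ∎

THEOREM 4.2. *Given an arbitrary graph, random edge weights and constant $\tau$, the algorithm of Figure 1 satisfies*
$$\mathbb E[R+S]\le(1+\mathrm{OPT}_1)\cdot2^{O(\sqrt{\log n\log\log n})}.$$

*Proof.* If the graph of a call with interval $I$ has a cycle, then $\nu(I)\ge1$ by (b). By Lemma 3.1, a cheapest certificate for unit threshold cost spends at least $1$ in $I$. Calls at the same depth have disjoint intervals. So the expected number of calls with a cycle is at most $(d+1)\mathrm{OPT}_1+O(1)$.

Every other call lies in the subtree of a forest call that is either the root or a child of a call with a cycle. Apply Lemma 4.3 to these subtrees and use $S\le\tau(R+1)$. ∎

## 5 Instances

Throughout this section, $\tau\le n/\log^5n$.

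**Sparse Graphs.** Let $G$ be $\gamma$-branching for a fixed $\gamma$, with $m=O(n)$. Then $\Psi=\Theta(\sqrt n)$ by (2), and so $\mathbb ES=\Theta(\sqrt{\tau n})$. Examples are square grids, cubic graphs, and planar graphs of minimum degree at least three.

**Random Graphs.** Fix $\varepsilon>0$, and let $G$ be uniformly random with $m\ge(\frac12+\varepsilon)n$ edges. For fixed $\lambda>1$, the two-core of $G(n,\lambda/n)$ has $\Omega(n)$ nodes of degree at least three with probability $1-o(1)$ [3]. This property is preserved by adding edges. So $G$ is $\gamma$-branching with probability $1-o(1)$, for some $\gamma=\gamma(\varepsilon)>0$.

For the upper bound, note that a graph with $\kappa$ components has at least $(\kappa-1)n/2$ pairs of nodes in different components. A random new edge therefore merges two components with probability at least $(\kappa-1)/n$. After $k$ random edges, $\mathbb E[\kappa-1]\le n(1-1/n)^k$.

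The number of edges of $G_t$ is binomial with parameters $m$ and $t$. So the expected number of MST edges heavier than $t$ is at most $n(1-t/n)^m\le ne^{-mt/n}$. For $j\le0$ we have $t_{j-1}=|W_j|$, and averaging over $G$ gives
$$\mathbb En_j\le\min\big(m|W_j|,\ ne^{-m|W_j|/n}\big).$$
The square roots of these bounds sum to $O(\sqrt n)$, and the windows with $j\ge1$ also contribute $O(\sqrt n)$. Hence $\mathbb E\Psi=O(\sqrt n)$. By Theorem 4.1, for all these densities,
$$\mathbb ER=\Theta(\sqrt{n/\tau}),\qquad\mathbb ES=\Theta(\sqrt{\tau n}).$$

**Difficult Instances.** Let $4n\le m\le\binom n2$, and choose $k\ge1$ with $2^{k+1}\le m/n<2^{k+2}$. Designate $2^{k+1}\le n/2$ nodes as hubs. Split the other nodes evenly into groups numbered $2,\dots,k+1$, and join each node of group $i$ to the first $2^i$ hubs. This graph is connected, has at most $m$ edges, and has minimum degree at least three.

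The lightest edges at the non-hub nodes are distinct MST edges. For a node of group $i$, this edge has its weight in $W_{2-i}=(2^{-i},2^{1-i}]$ with probability
$$(1-2^{-i})^{2^i}-(1-2^{1-i})^{2^i}\ge(3/4)^4-e^{-2}>1/6.$$
So $k$ windows have $n_j=\Omega(n/k)$, and $\Psi=\Omega(\sqrt{nk})$. This matches (2).

By Theorem 3.2, every partitioning algorithm has $\mathbb E[R+S]=\Omega(\sqrt{n\log\frac mn})$ on this graph. By Theorem 4.1, the largest value of $\mathbb ES$ for *Filter-Kruskal+*, over graphs with $n$ nodes and at most $m$ edges, is $\Theta(\sqrt{\tau n\log\frac mn})$.

## 6 Conclusions

For random edge weights, uniform pivots and constant base case size, the sequential base case work of *Filter-Kruskal+* is sublinear on every graph. On supercritical random graphs its exponent is $1/2$. Our upper bounds need not describe the exact implementation behind the estimate $n^{0.6}$ in [9], and the constants in our lower bounds are far too small to predict measurements.

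On branching graphs, a single round of degree-one filtering per heavy call is already optimal up to a constant factor. Two-cores, bridge finding and better pivots cannot change the order of $\tau\,\mathbb ER+\mathbb ES$. To get below $\sqrt n$ sequential steps on these graphs, an algorithm must parallelize its base cases as in [10], run recursive calls concurrently, or compare weights in other ways. For graphs with little branching, the exact loss factor remains open. We have shown that it can be $\Omega(\log n)$ and is at most $2^{O(\sqrt{\log n\log\log n})}$.

## References

[1] M. Aizenman, H. Kesten, and C. M. Newman. Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. *Communications in Mathematical Physics*, 111:505–531, 1987.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

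[3] J. Ding, E. Lubetzky, and Y. Peres. Anatomy of the giant component: The strictly supercritical regime. *European Journal of Combinatorics*, 35:155–168, 2014.

[4] T. Erlebach, M. Hoffmann, D. Krizanc, M. Mihalák, and R. Raman. Computing minimum spanning trees with uncertainty. In *25th Symposium on Theoretical Aspects of Computer Science (STACS)*, pages 277–288, 2008.

[5] A. Fedorov, D. Hashemi, G. Nadiradze, and D. Alistarh. Provably-efficient and internally-deterministic parallel union-find. arXiv:2304.09331, 2023.

[6] T. Hutchcroft. Locality of the critical probability for transitive graphs of exponential growth. *Annals of Probability*, 48, 2020. arXiv:1808.08940.

[7] D. Karger, P. N. Klein, and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM*, 42:321–328, 1995.

[8] J. B. Kruskal. On the shortest spanning subtree of a graph and the traveling salesman problem. *Proceedings of the American Mathematical Society*, 7:48–50, 1956.

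[9] V. Osipov, P. Sanders, and J. Singler. The Filter-Kruskal minimum spanning tree algorithm. In *11th Workshop on Algorithm Engineering and Experiments (ALENEX)*, pages 52–61. SIAM, 2009.

[10] P. Sanders and M. Schimek. Engineering massively parallel MST algorithms. arXiv:2302.12199, 2023.
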